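# ON MAXIMAL REWARDS AND ε-OPTIMAL POLICIES IN PARTIALLY OBSERVED CONTINUOUS TIME DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

A controlled continuous time Markov chain, with finitely many states and bounded rates and rewards, is observed only through signals. Let $V^t(p)$ be the maximal expected reward for duration $t$ and prior $p$, and let $U=\lim V^t/t$. With no assumption on recurrence or filter stability, we show that the second derivative of $V^t$ in $t$ is at least $-K/\log t$. It follows that the time average of $|dV^t/dt-U|$ tends to zero, and that $V^t-tU$ cannot oscillate periodically. If $U$ is piecewise affine, for instance constant, and $V^t-tU$ is bounded above, we show that $V^t-tU$ converges at every prior, possibly to $-\infty$. An example with a compact action set shows that the assumption on $U$ cannot be dropped. If in addition the limit is finite, the actions are mixtures of finitely many, and the observations form a point process, then a single stationary rule followed by a final segment of bounded length is ε-optimal for all durations.

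*Key words and phrases.* Markov decision chains, partial observation, maximal rewards, aperiodicity, initially stationary policies.

**1. Introduction.** Lembersky [11] proved that in a finite, fully observed, continuous time decision chain the maximal reward $V^t$, less a linear term $tU$, always converges. In discrete time it may oscillate periodically [18]. He attributed the difference to the absence of periodic states in continuous time. In this paper we ask whether continuous time still removes periodicity when the state is hidden.

The absence of periodic states is no longer enough. Consider a discrete time chain with states $1,2$, actions $1,2$, and no observations. Action $a$ earns $1$ if the present state differs from $a$, and it makes the next state equal to $a$ with probability $2/3$. The terminal reward is $1$ in state $1$ and $0$ in state $2$, and the prior is $(2/3,1/3)$. Every transition probability is positive. Yet changing the action earns $2/3$ on average and repeating it earns $1/3$, so $V^n-2n/3$ equals $2/3$ for even $n$ and $1/3$ for odd $n$. The period here belongs to the posterior distribution, and a posterior can move periodically in continuous time as well.

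We show that continuous time removes periodicity for another reason: a policy can be run slightly faster or slightly slower. This gives a lower bound on the second differences of $V^t$ which holds for every chain, with a constant independent of the number of states (Theorem 1). From it we obtain the convergence of $V^t-tU$ when $U$ is piecewise affine and $V^t-tU$ is bounded above (Theorem 2). We then construct initially stationary ε-optimal policies when the limit is finite, the actions are mixed, and the observations form a point process (Theorem 3).

For fully observed chains, Zijm [19] showed that the convergence in [11] is exponential. The optimality equation of such a chain has the form $\dot V=\lambda(TV-V)$ with $T$ nonexpansive, which places it within the theory of Ishikawa [9] and Baillon and Bruck [2]. This form is lost when the state is hidden, since the posterior moves continuously.

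For partially observed chains, the general results known to us concern $V^t/t$. Its convergence in discrete time is due to Rosenberg, Solan and Vieille [17]; see also Renault [15]. Under accessibility assumptions, Platzman [14] and Hsu, Chuang and Arapostathis [8] solve the average reward optimality equation. The chain above shows that solvability of this equation does not by itself give convergence.

Large time convergence theorems for Hamilton–Jacobi equations [3, 4, 6, 12] use ellipticity, strict convexity of the Hamiltonian, or related structure, and they can fail without it ([12], Example 3.11). These assumptions are not available here. With finitely many actions and no observations, our optimality equation is of first order and is piecewise linear in the gradient.

Two ingredients of our proof have precedents. Reparametrization of optimal paths is used by Davini and Siconolfi [4]. Spreading a deformation over many scales, and applying it with both signs, is familiar from proofs of the Mermin–Wagner theorem such as Pfister's [13].

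1.1. *The decision processes.* The hidden state $X_u$ lies in $S=\{1,\dots,N\}$, where $u$ denotes elapsed time. Actions lie in a Borel space $A$. Signals lie in a finite set $Z$, and a further symbol $0$ denotes silence.

While the state is $i$ and the action is $a$, reward accrues at rate $r(i,a)$. At rate $q(j,z\mid i,a)\ge0$ the state moves to $j$ and emits $z\in Z\cup\{0\}$; the case $j=i$ is allowed. A terminal reward $v(X_t)$ is paid at the end of a process of duration $t$. The controller's *record* consists of the signals in $Z$, their times, and a $d$-dimensional process
$$dO_u=h(X_u,a_u)\,du+dB_u,$$
where $B$ is a Brownian motion. We assume only that $r,q,h$ are bounded and measurable. If $d=0$ and $Z$ is empty, nothing is observed. We write $\|\cdot\|$ for the supremum norm.

A *policy* $\pi$ is a jointly measurable rule giving $a_u$ as a function of $u$ and the record before $u$. To construct the process, add silent transitions from each state to itself so that the total rate is a constant $\lambda>0$. Under a reference probability $P^0$, take the following to be independent: $X_0$ with law $p$, a Poisson process $J$ of rate $\lambda$, a sequence of uniform variables, and a Brownian motion $O$. At each jump of $J$, use the next uniform variable to draw $(j,z)$ with probability $q(j,z\mid X_{u-},a_u)/\lambda$. The true law $P_p^\pi$ has density
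$$L_t=\exp\Big(\int_0^t h(X_u,a_u)\cdot dO_u-\frac12\int_0^t|h(X_u,a_u)|^2du\Big)$$
on $[0,t]$. Under this law $B$ is a Brownian motion and $M_u=J_u-\lambda u$ is a martingale.

Let $\mathcal P$ be the simplex of priors, with vertices $e_i$. Let $p_u$ be the *posterior*, the conditional law of $X_u$ given the record up to $u$. Set
$$V^t(\pi,p)=E_p^\pi\Big[\int_0^t r(X_u,a_u)\,du+v(X_t)\Big],\qquad V^t(p)=\sup_\pi V^t(\pi,p).$$
By Lemma 2 below, $V^t/t$ converges uniformly on $\mathcal P$. We call its limit $U$ and put $W^t=V^t-tU$.

1.2. *Statement of results.* Part (i) of the first theorem implies that the right derivative $\dot V^t(p)$ in $t$ exists for $t>3$.

**THEOREM 1.** (i) *There is a constant $K$, depending only on $\lambda,\|h\|,\|r\|,\|v\|$, such that*
$$V^{t+s}-2V^t+V^{t-s}\ \ge\ -\frac{Ks^2}{\log t}\qquad\text{for } t\ge3,\quad 0\le s\le\tfrac12\log t.$$

(ii) *We have $\limsup_{t\to\infty}\sup_p[\dot V^t(p)-U(p)]\le0$, and uniformly in $p$,*
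$$\frac1T\int_3^T|\dot V^t(p)-U(p)|\,dt\to0\qquad\text{as }T\to\infty.$$

(iii) *If $W^t(p)$ is bounded in $t$ for a given $p$, then $\dot V^t(p)\to U(p)$.*

(iv) *If $U$ is constant, or if $\|V^t/t-U\|=O((\log t)^{-\alpha})$ for some $\alpha>1$, then $\dot V^t\to U$ uniformly.*

Call a closed set $\Delta\subset\mathcal P$ *invariant* if $p_u\in\Delta$ almost surely for every prior in $\Delta$, every policy and every $u$. The main example is $\mathcal P$ itself.

**THEOREM 2.** *Let $\Delta$ be an invariant set which is a finite union of convex polytopes, on each of which $U$ is affine. If $V^t-tU$ is bounded above on $\Delta$, uniformly in $t$, then*
$$Y(p)=\lim_{t\to\infty}\,[V^t(p)-tU(p)]$$
*exists in $[-\infty,\infty)$ for every $p\in\Delta$.*

Since $V^t$ is convex, the upper bound need only be checked at the vertices of the polytopes. It is therefore also necessary for the conclusion. If each change of state signals its destination, then $\Delta=\{e_1,\dots,e_N\}$ is invariant. In that case Theorem 2 and the boundedness lemma of [11] give Theorem 1 of [11]. The following are other cases in which the hypotheses can be verified.

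**COROLLARY.** (a) *If $\max V^t-\min V^t$ is bounded in $t$, then $U$ is constant and $V^t-tU$ has a finite limit at every prior.*

(b) *The hypothesis of* (a) *holds, and the convergence is uniform, if there is a $c>0$ such that $\sum_{i\in I,\,j\notin I}q(j,0\mid i,a)\ge c$ for every action $a$ and every nonempty proper subset $I$ of $S$.*

(c) *The hypothesis of* (a) *holds if, for all $i,j\in S$, some policy started from $i$ produces with positive probability a signal that only transitions ending in $j$ can emit.*

(d) *Let $A$ be finite, and let $\bar V^t,\bar U\in\mathbb R^N$ be the maximal reward and maximal average return when the state is visible. If $U(p)=p\cdot\bar U$ for all $p$, then the regret $p\cdot\bar V^t-V^t(p)$ converges in $[0,\infty]$ for all $p$.*

For finite $A$, condition (b) says that the silent transitions form an irreducible chain under each action. It covers irreducible chains observed in white noise, through Poisson counts, or not at all. Condition (c) covers communicating chains with an inspection action.

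We say that the chain has *mixed actions* if $A$ is the set of probability vectors on a finite set $A_0$, the functions $r$ and $q$ are linear in $a$, and each signal can be emitted under only one element of $A_0$. The last condition means that the controller knows which pure action produced a signal.

A *plan* is a measurable map from $[0,1]$ to $A$. With the weak\* topology, the plans form a compact metrizable space $\mathcal A$. A *decision rule* is a Borel map $f:\Delta\to\mathcal A$. Its *stationary policy* starts with an epoch at time $0$. At each epoch it computes the posterior $p$ and follows the plan $f(p)$. The next epoch occurs when a signal arrives or one unit of time has passed.

**THEOREM 3.** *Suppose that $d=0$, the chain has mixed actions, the hypotheses of Theorem 2 hold, and $Y$ is finite on $\Delta$. Then there is a decision rule $f$ with the following property. For every $p\in\Delta$ and $\varepsilon>0$ there is a $t(\varepsilon)$ such that, for every duration $t$, a reward of at least $V^t(p)-\varepsilon$ is earned by using $f$ up to the first epoch with less than $t(\varepsilon)+1$ time remaining, and then a final segment determined by the posterior and the time remaining. If $W^t\to Y$ uniformly on $\Delta$, then $t(\varepsilon)$ can be chosen independently of $p$.*

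**2. Preliminaries.** The first lemma is the usual reduction to the posterior, which goes back to Åström [1]. Put $C_0=\|r\|+2\lambda\|v\|$.

**LEMMA 1.** *The function $V^t$ is convex, has Lipschitz constant $t\|r\|+\|v\|$ for the $\ell^1$ norm, and satisfies $\|V^{t+s}-V^t\|\le C_0s$. For every stopping time $\tau\le t$ of the record,*
$$V^t(p)=\sup_\pi E_p^\pi\Big[\int_0^\tau r(X_u,a_u)\,du+V^{t-\tau}(p_\tau)\Big].\tag{1}$$

PROOF. Each $V^t(\pi,p)$ is linear in $p$ and satisfies both Lipschitz bounds. This gives the first sentence.

Given the record up to $\tau$, the remainder of $\pi$ is another policy $\pi'$, and the driving noise after $\tau$ starts afresh. The conditional expected remaining reward is thus $V^{t-\tau}(\pi',p_\tau)\le V^{t-\tau}(p_\tau)$. Conversely, by the Lipschitz bounds, there is a finite set of policies containing an ε-optimal one for every prior and every duration in $[0,t]$. Choosing among these according to $(t-\tau,p_\tau)$ gives the reverse inequality. ∎

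Let $\mathcal R_s(p)$ be the set of pairs $(R,\mu)$, where $R$ is the expected running reward on $[0,s]$ and $\mu$ is the law of $p_s$, under some policy started from $p$. By (1),
$$V^{s+t}(p)=\sup_{(R,\mu)\in\mathcal R_s(p)}\Big\{R+\int V^t\,d\mu\Big\}.\tag{2}$$

The convergence in the next lemma is an instance of Renault's compactness criterion [15]. We give the proof because we need the inequalities.

**LEMMA 2.** *The functions $V^t/t$ converge uniformly to a continuous function $U$. With $\omega(s)=\|V^s-V^0-sU\|=o(s)$,*
$$\int U\,d\mu\le U(p)\qquad\text{for }(R,\mu)\in\mathcal R_s(p),\tag{3}$$
$$V^{t+s}\le V^t+sU+\omega(s)\qquad\text{for } s,t\ge0.\tag{4}$$
*If $U$ is constant, then also $V^{t+s}\ge V^t+sU-\omega(s)$.*

PROOF. The functions $V^t/t$, $t\ge1$, are bounded and equicontinuous. Let $U$ be a uniform limit along some $t_n\to\infty$. Taking $t=t_n$ in (2) and dividing by $t_n$ gives (3). Now interchange $s$ and $t$ in (2), and use $V^s\le V^0+sU+\omega(s)$ and (3). This gives (4). The lower bound for constant $U$ follows in the same way.

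Iterating (4) with $s=t_n$ gives $\limsup_t V^t/t\le U+\omega(t_n)/t_n$. Hence every other limit point is at most $U$. By symmetry there is only one limit point. ∎

**3. Proof of Theorem 1.** We first use a policy for one duration in a process of another duration.

**LEMMA 3.** *Let $c:[0,t]\to[\frac12,\frac32]$ be continuously differentiable, with integral $t'$. Given $\pi$ and $p$, let $\Lambda$ be the $P_p^\pi$-martingale defined by $\Lambda_0=1$ and*
$$d\Lambda_u=\Lambda_{u-}\big[(c(u)-1)\,dM_u+(\sqrt{c(u)}-1)\,h(X_u,a_u)\cdot dB_u\big].$$
*Then*
$$V^{t'}(p)\ge E_p^\pi\Big[\int_0^t c(u)\Lambda_u\,r(X_u,a_u)\,du+\Lambda_t\,v(X_t)\Big].\tag{5}$$

PROOF. The coefficients are bounded, so $\Lambda$ is a square integrable martingale. The formula for a stochastic exponential gives
$$\Lambda_tL_t=e^{-\lambda(t'-t)}\prod_{u\le t:\ J_u\ne J_{u-}}c(u)\ \cdot\ \exp\Big(\int_0^t\sqrt c\,h\cdot dO-\frac12\int_0^t c|h|^2du\Big).$$
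Thus $\Lambda_tP_p^\pi$ is the law obtained from the construction of Section 1.1, with the same policy, when $J$ has intensity $\lambda c(u)$ and $h$ is replaced by $\sqrt{c(u)}\,h$.

Now take the original chain with duration $t'$. Put $\phi(u)=\int_0^uc$, and relabel time $\phi(u)$ as $u$. Under $P^0$, the process $J_{\phi(u)}$ is Poisson with intensity $\lambda c(u)$, and
$$O'_u=\int_0^u c(w)^{-1/2}\,dO_{\phi(w)}$$
is an independent Brownian motion. Integration by parts defines $O'$ path by path, so the controller can compute it. He can therefore apply $\pi$ to $O'$ and the relabelled signals.

The density $L_{t'}$ of this policy is $\exp(\int_0^t\sqrt c\,h\cdot dO'-\frac12\int_0^tc|h|^2du)$. Hence the relabelled process has law $\Lambda_tP_p^\pi$. Its reward is $\int_0^tc\,r\,du+v(X_t)$. Taking expectations and using the martingale property of $\Lambda$ gives (5). ∎

The choice of $c$ matters. A constant change of speed gives only a bound of order $s^2$ in Theorem 1(i). A late change of speed, however, affects only the little reward that remains. We therefore let each scale of remaining time absorb an equal share of $s$.

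Fix $t\ge3$ and $0\le s\le\frac12\log t$, and set
$$m(u)=1+t-u,\qquad\theta=\frac{s}{\log(1+t)}\le\frac12,\qquad\delta(u)=\frac{\theta}{m(u)}.$$
Then $c_\pm=1\pm\delta$ has integral $t\pm s$. Let $\Lambda^\pm$ be the corresponding martingales, and put
$$D=\Lambda^+-\Lambda^-,\qquad\Sigma=\Lambda^++\Lambda^--2.$$

**LEMMA 4.** *There is a constant $C$, depending only on $\lambda$ and $\|h\|$, such that for all $\pi$, $p$ and $u\le t$,*
$$E_p^\pi D_u^2\le\frac{C\theta^2}{m(u)},\qquad E_p^\pi\Sigma_u^2\le\frac{C\theta^4}{m(u)^2}.$$

PROOF. Put $g_\pm=\sqrt{1\pm\delta}-1$. Then $|g_\pm|\le\delta$ and $|g_++g_-|\le\delta^2$. Also $\int_0^u\delta^2\le\theta^2/m(u)\le\frac14$. The martingales $M$ and $B$ are orthogonal, so the Itô isometry and Gronwall's inequality give
$$E(\Lambda_u^\pm)^2\le\exp\big((\lambda+\|h\|^2)\theta^2/m(u)\big).$$
Since $E\Lambda_u^\pm=1$, it follows that $E(\Lambda^\pm_u-1)^2\le C\theta^2/m(u)$. This proves the first estimate.

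In the equation for $\Sigma$ the first order terms cancel:
$$d\Sigma_u=\delta D_{u-}\,dM_u+\big[g_+D_u+(g_++g_-)\Lambda_u^-\big]\,h\cdot dB_u,\qquad\Sigma_0=0.$$
Consequently, with constants that may change from one occurrence to the next,
$$E\Sigma_u^2\le C\int_0^u\big(\delta(w)^2ED_w^2+\delta(w)^4\big)\,dw\le C\theta^4\int_0^u\frac{dw}{m(w)^3}\le\frac{C\theta^4}{m(u)^2}.\qquad∎$$

PROOF OF THEOREM 1. (i) Add the inequalities (5) for $c_+$ and $c_-$, and subtract $2V^t(\pi,p)$. Since $c_+\Lambda^++c_-\Lambda^--2=\Sigma+\delta D$,
$$V^{t+s}(p)+V^{t-s}(p)-2V^t(\pi,p)\ge E_p^\pi\Big[\int_0^t(\Sigma_u+\delta D_u)\,r\,du+\Sigma_t\,v(X_t)\Big].$$
By Lemma 4, the absolute value of the right side is at most
$$\sqrt C\,\theta^2\Big[\|r\|\int_0^t(m^{-1}+m^{-3/2})\,du+\|v\|\Big]\le\sqrt C\,\theta^2\big[\|r\|(\log(1+t)+2)+\|v\|\big].$$
This is at most $Ks^2/\log t$. Take the supremum over $\pi$.

A continuous function whose small second differences are nonnegative is convex. Hence, if $\ell>0$ and $t-\ell\ge3$, the function
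$$w\mapsto V^w(p)+\frac{K(w-t)^2}{2\log(t-\ell)}$$
is convex on $[t-\ell,\infty)$. Therefore $\dot V^t$ exists, and for every $s>0$,
$$\frac{V^t-V^{t-\ell}}{\ell}-\frac{K\ell}{2\log(t-\ell)}\ \le\ \dot V^t\ \le\ \frac{V^{t+s}-V^t}{s}+\frac{Ks}{2\log(t-\ell)}.\tag{6}$$

(ii) By (4) and (6), $\limsup_t\sup_p(\dot V^t-U)\le\omega(s)/s$ for every $s$. Let $s\to\infty$. For the second assertion use $|x|=2x^+-x$, together with
$$\int_3^T(\dot V^t-U)\,dt=W^T-W^3=o(T),$$
which holds uniformly in $p$.

(iii) If $W^t(p)$ is bounded, the two difference quotients in (6) differ from $U(p)$ by $O(1/\ell)$ and $O(1/s)$. Let $t\to\infty$, and then let $\ell,s\to\infty$.

(iv) By (ii), only a lower bound is needed. For constant $U$ it follows from (6) and the last assertion of Lemma 2.

In the other case, note that $V^{2s}+V^0\ge2V^s-\omega(2s)-2\omega(s)$. Integrating against $\mu$, for $(R,\mu)\in\mathcal R_{t-2s}(p)$, and using (2), we obtain
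$$V^t+V^{t-2s}\ge2V^{t-s}-\omega(2s)-2\omega(s)\qquad(2s\le t).$$
Put $b(s)=(V^t-V^{t-s})/s$. The last inequality says
$$b(s)\ge b(2s)-\frac{\omega(2s)}{2s}-\frac{\omega(s)}s.$$
Also $b(t)\ge U-\omega(t)/t$. Given $\ell_0\ge2$ and large $t$, choose $\ell=2^{-k}t\in[\ell_0,2\ell_0)$. Summing over $s=\ell,2\ell,\dots,t/2$ gives
$$b(\ell)\ge U-C\sum_{j\ge0}\big(\log(2^j\ell_0)\big)^{-\alpha}.$$
Insert this in (6). Let $t\to\infty$, and then $\ell_0\to\infty$. ∎

**4. Proof of Theorem 2.** We have no modulus of continuity for $W^t$ that is uniform in $t$. The next lemma supplies two one-sided substitutes. It rests on the special behavior of convex functions on polytopes found by Gale, Klee and Rockafellar [7].

We use three facts from [16], Theorems 10.3, 10.8 and 10.9. A bounded convex function on the relative interior $\operatorname{ri}F$ of a polytope $F$ extends continuously to $F$. Pointwise convergence of convex functions to a finite limit on $\operatorname{ri}F$ is uniform on compact subsets. A bounded sequence of convex functions on $\operatorname{ri}F$ has a pointwise convergent subsequence.

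**LEMMA 5.** *Let $f_n$ be finite convex functions on a polytope $P$, with a common upper bound. Then a subsequence converges pointwise in $[-\infty,\infty)$. If $f_n\to Y$ pointwise, then $Y$ is bounded on the set where it is finite, and*

(i) *$\limsup f_n(x_n)\le Y(x)$ whenever $x_n\to x$ in $P$;*

(ii) *for each $\varepsilon>0$, $f_n\ge Y-\varepsilon$ on $P$ for all large $n$.*

PROOF. We may assume $f_n\le0$. Convexity then gives
$$f_n(\theta x+(1-\theta)y)\le\theta f_n(x)\qquad(x,y\in P,\ 0\le\theta\le1).\tag{7}$$
The relative interiors of the finitely many faces partition $P$. Fix a face $F$ and a point $c\in\operatorname{ri}F$, and pass to a subsequence along which $f_n(c)$ has a limit.

If the limit is $-\infty$, then (7) with $x=c$ shows that $f_n\to-\infty$ on $\operatorname{ri}F$. Suppose the limit is finite. There is a $\theta_0>0$ such that for every $x\in F$ we can write $c=\theta_0x+(1-\theta_0)y$ with $y\in F$. Thus $f_n\ge f_n(c)/\theta_0$ on $F$, and the sequence is uniformly bounded there. This proves the assertions preceding (i).

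Near $x$, the polytope coincides with a cone with vertex $x$. Hence $x_n=\theta_nx+(1-\theta_n)y_n$ with $y_n\in P$ and $\theta_n\to1$. Now (7) gives (i).

For (ii), it suffices to consider a face with $Y$ finite on $\operatorname{ri}F$. Put $x^\theta=\theta x+(1-\theta)c$. By (7), $f_n(x)\ge f_n(x^\theta)/\theta$. For fixed $\theta\in(0,1)$, the points $x^\theta$ lie in a compact subset of $\operatorname{ri}F$, so $f_n(x^\theta)\to Y(x^\theta)$ uniformly in $x$. Since $Y$ is bounded and uniformly continuous on $\operatorname{ri}F$, we also have $Y(x^\theta)/\theta\to Y(x)$ uniformly on $\operatorname{ri}F$ as $\theta\uparrow1$. ∎

PROOF OF THEOREM 2. The functions $W^t$ are convex on each polytope of $\Delta$ and have a common upper bound $\bar w$. There are finitely many polytopes, so the conclusions of Lemma 5 hold on their union. Let $t_n\to\infty$ be any sequence along which $W^{t_n}$ converges pointwise on $\Delta$, and call the limit $Y$. We shall prove that
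$$\text{for every }\varepsilon>0,\qquad W^t\ge Y-\varepsilon\ \text{ on }\Delta\ \text{ for all large }t.\tag{8}$$
This suffices. Indeed, for a given $p$ we may choose the sequence so that $Y(p)=\limsup_tW^t(p)$, and (8) then shows that the limit at $p$ exists.

Fix $s>0$ and $p\in\Delta$ with $Y(p)>-\infty$. By (6), for each $\ell>0$ and all large $n$,
$$\frac{W^{t_n+s}(p)-W^{t_n}(p)}s\ge\frac{W^{t_n}(p)-\bar w}{\ell}-\frac{K(s+\ell)}{2\log(t_n-\ell)}.$$
Letting $n\to\infty$ and then $\ell\to\infty$ gives
$$\liminf_nW^{t_n+s}(p)\ge Y(p).\tag{9}$$

By (2), there are pairs $(R_n,\mu_n)\in\mathcal R_s(p)$ with
$$W^{t_n+s}(p)\le R_n-sU(p)+\int W^{t_n}d\mu_n-t_n\Big[U(p)-\int U\,d\mu_n\Big]+\frac1n.\tag{10}$$
The $R_n$ are bounded, and the $\mu_n$ are carried by the compact set $\Delta$. Pass to a subsequence along which $R_n\to R$ and $\mu_n\to\mu$ weakly. The bracket in (10) is nonnegative by (3). By (9) and the bound $W^{t_n}\le\bar w$, it tends to zero. Hence
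$$\int U\,d\mu=U(p).\tag{11}$$

By Skorokhod's representation, the $\mu_n$ and $\mu$ are the laws of random points $x_n$ and $x$ of $\Delta$ with $x_n\to x$ almost surely. Lemma 5(i) and Fatou's lemma give $\limsup\int W^{t_n}d\mu_n\le\int Y\,d\mu$. Dropping the bracket in (10) and using (9), we find
$$Y(p)\le R-sU(p)+\int Y\,d\mu.\tag{12}$$

The pair $(R,\mu)$ need not come from a policy. But $V^t$ is continuous for each fixed $t$, so (2) still gives $V^{t+s}(p)\ge R+\int V^td\mu$. By (11), this reads
$$W^{t+s}(p)\ge R-sU(p)+\int W^t\,d\mu\qquad\text{for every }t\ge0.\tag{13}$$

By Lemma 5(ii), there is a $k$ with $W^{t_k}\ge Y-\varepsilon$ on all of $\Delta$. This $k$ depends on neither $p$ nor $s$. Taking $t=t_k$ in (13) and using (12), we get $W^{t_k+s}(p)\ge Y(p)-\varepsilon$. The same inequality is trivial where $Y(p)=-\infty$. Since $s>0$ was arbitrary, (8) follows. ∎

PROOF OF THE COROLLARY. Write $\operatorname{osc}V^t=\max V^t-\min V^t$.

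(a) Clearly $U$ is constant. By (2), $\max(V^t-V^0)$ is subadditive in $t$ and $\min(V^t-V^0)$ is superadditive. Hence $tU$ lies between them, and $W^t$ is bounded. Apply Theorem 2 with $\Delta=\mathcal P$.

(b) We first find a $\gamma\in(0,1)$ such that, for all $p$ and $\pi$,
$$P_p^\pi(p_1\in\mathcal P_\gamma)\ge\gamma,\qquad\text{where }\mathcal P_\gamma=\{x\in\mathcal P:\min_jx_j\ge\gamma\}.\tag{14}$$

Let $G$ be the event that no signal occurs in $[0,1]$. Until the first signal, the actions are a function of $O$ and time. Let $\rho_j(u)$ be the $P^0$-probability, given $O$, that $X_u=j$ and no signal has yet occurred. Then
$$\dot\rho=\rho\,(Q_0(a_u)-\lambda I),\qquad\rho(0)=p,\tag{15}$$
where $Q_0(a)$ is the matrix of silent rates. Each coordinate of $e^{\lambda u}\rho(u)$ is nondecreasing, and one of them starts at $1/N$ or more. Suppose the coordinates in a nonempty proper subset of $S$ are all at least $\eta$. In the next $1/N$ units of time the sum of the other coordinates rises by at least $c\eta/N$, so one of them reaches $c\eta/N^2$. By induction, $\rho_j(1)\ge\eta_0$ for all $j$, where $\eta_0>0$ depends only on $c,\lambda,N$.

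Put $\beta=e^{\|h\|^2}$. We have $E^0L_1=1$ and $E^0L_1^{-1}\le\beta$. Thus the event $H$ on which both $E^0[L_1\mid O]$ and $E^0[L_1^{-1}\mid O]$ are at most $4\beta$ has $P^0(H)\ge\frac12$. Set
$$\sigma_j=E^0[L_1\mathbf 1_{G\cap\{X_1=j\}}\mid O].$$
On $H$, the Cauchy–Schwarz inequality gives $\sigma_j\ge\eta_0^2/(4\beta)$, while $\sum_j\sigma_j\le4\beta$. On $G$, the posterior $p_1$ is proportional to $\sigma$. Finally,
$$P_p^\pi(G\cap H)=E^0\Big[\mathbf 1_H\sum_j\sigma_j\Big]\ge\frac{\eta_0^2}{8\beta}.$$
So (14) holds with $\gamma=\eta_0^2/(16\beta^2)$.

Every point of $\mathcal P_\gamma$ is a convex combination giving weight $\gamma$ to a minimizer of $V^t$. Hence $V^t\le\max V^t-\gamma\operatorname{osc}V^t$ on $\mathcal P_\gamma$. By Lemma 1, (2) and (14),
$$\max V^t-C_0\le\max V^{t+1}\le C_0+\max V^t-\gamma^2\operatorname{osc}V^t.$$
Thus $\operatorname{osc}V^t\le2C_0/\gamma^2$, and (a) applies. The convex functions $W^t$ converge uniformly on $\mathcal P_\gamma$. Again by (2) and (14),
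$$\|W^{t+1}-W^{t'+1}\|\le\sup_{\mathcal P_\gamma}|W^t-W^{t'}|+(1-\gamma)\|W^t-W^{t'}\|.$$
Taking upper limits as $t,t'\to\infty$ proves uniform convergence on $\mathcal P$.

(c) There are $s,\gamma>0$ such that, for all $i,j$, some policy started from $i$ produces a signal identifying $j$ by time $s$ with probability at least $N\gamma$. Let $t\ge s$. Let $e_j$ maximize the convex function $V^t$, and let $p$ minimize it. Choose $i$ with $p_i\ge1/N$, and use the policy for $i,j$ until such a signal arrives or time $s$ is reached. By Lemma 1,
$$\min V^t\ge-2C_0s+\gamma\max V^t+(1-\gamma)\min V^t.$$
So $\operatorname{osc}V^t\le2C_0s/\gamma$.

(d) We have $V^t(p)\le p\cdot\bar V^t$, and $\bar V^t-t\bar U$ converges to a finite limit by Theorem 1 of [11]. Thus $W^t$ is bounded above. Since $U$ is linear, Theorem 2 applies. ∎

**5. Proof of Theorem 3.** The use of plans between signals is standard for piecewise deterministic processes [5]. For a prior $p\in\Delta$ and a plan $a$, let $R(p,a)$ be the expected reward up to the next epoch. Let $\nu(p,a)$ be the joint law of the time $\tau$ of that epoch and the posterior $p'$ there. It is carried by $[0,1]\times\Delta$, since the posterior is right continuous and $\Delta$ is closed.

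Let $\rho$ solve (15). Let $b_z\in A_0$ be the pure action that can emit $z$, and let $Q_z$ be the matrix of its rates for that signal. Then $R(p,a)=\int_0^1\rho(u)\cdot r(\cdot,a_u)\,du$. For continuous $\varphi$, extended to be positively homogeneous in its second argument,
$$\int\varphi\,d\nu(p,a)=\sum_{z\in Z}\int_0^1a_u(b_z)\,\varphi(u,\rho(u)Q_z)\,du+\varphi(1,\rho(1)).$$
Equation (15) is affine in the plan. So if priors converge and plans converge weak\*, the solutions $\rho$ converge uniformly. It follows that $R$ and $\nu$ are jointly continuous on $\Delta\times\mathcal A$.

For $t\ge1$, equation (1) gives
$$W^t(p)=\max_{a\in\mathcal A}\Big\{R(p,a)+\int\big[W^{t-\tau}(p')-\tau U(p')\big]d\nu-t\Big[U(p)-\int U(p')\,d\nu\Big]\Big\},\tag{16}$$
where $\nu=\nu(p,a)$. By Lemma 5 and (8), both $Y$ and $W^t$ are bounded on $\Delta$, uniformly in $t$. Dividing (16) by $t$ shows that the last bracket is nonnegative for every plan, and that it tends to zero along maximizers.

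Take a convergent subsequence of maximizers for $t=n$. If $(\tau_n,p_n')\to(\tau,p')$, then $\limsup W^{n-\tau_n}(p'_n)\le Y(p')$ by Lemma 5(i). Arguing as for (12), we see that the limiting plan satisfies
$$\int U(p')\,d\nu=U(p),\qquad Y(p)\le R(p,a)+\int\big[Y(p')-\tau U(p')\big]d\nu.\tag{17}$$

Lemma 5(i), applied to the constant sequence $Y$, shows that $Y$ is upper semicontinuous. Hence the pairs $(p,a)$ satisfying (17) form a Borel subset of $\Delta\times\mathcal A$ whose sections over $p$ are nonempty and compact. Such a set contains the graph of a Borel map, by the Arsenin–Kunugui theorem ([10], Theorem 18.18). Let $f$ be such a map.

Fix $p$ and $\varepsilon$. By (8) and Theorem 2, there is a $t(\varepsilon)$ such that for all $t\ge t(\varepsilon)$,
$$W^t\ge Y-\varepsilon/3\ \text{ on }\Delta,\qquad W^t(p)\le Y(p)+\varepsilon/3.$$
If the convergence is uniform, $t(\varepsilon)$ can be chosen independently of $p$. As in Lemma 1, we can select an $\varepsilon/3$-optimal final segment measurably from the posterior and the remaining time. This already settles durations below $t(\varepsilon)+1$.

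For a longer duration $t$, run the stationary policy of $f$. Let $T_k$ be its epochs, $x_k$ the posteriors at those epochs, and $R_k=\sum_{j<k}R(x_j,f(x_j))$. By (17),
$$R_k+Y(x_k)+(t-T_k)U(x_k)$$
is a submartingale. Stop it at the first index $\kappa$ with $t-T_\kappa<t(\varepsilon)+1$. Its increments up to $\kappa$ are bounded, and $\kappa\le t+J_t+1$ is integrable. Also $t-T_\kappa\ge t(\varepsilon)$. By optional stopping, the expected total reward is at least
$$E\big[R_\kappa+V^{t-T_\kappa}(x_\kappa)\big]-\frac\varepsilon3\ \ge\ Y(p)+tU(p)-\frac{2\varepsilon}3\ \ge\ V^t(p)-\varepsilon.\qquad∎$$

**6. Remarks.** Two examples show where the results for fully observed chains stop. In both, nothing is observed, so a policy is simply a function of time.

*The limit can be $-\infty$, even with finitely many actions.* Take four states and two actions. Under the first action, $1$ moves to $2$ at rate one. Under the second, $1$ moves to $3$ and $2$ moves to $4$, each at rate one. The reward rate is $1$ in state $4$ and $0$ elsewhere, and $v=0$. Using the first action for a long time and then the second shows that $U(p)=1-p_3$. Clearly $V^t\le tU$, so Theorem 2 applies.

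Suppose a policy started from $e_1$ earns at least $t-k$, where $t>2k>0$. Then $P(X_{2k}=4)\ge\frac12$, so the second action is used for a total time of at least $\frac12$ before time $2k$. Since $P(X_u=1)=e^{-u}$, it follows that $P(X_{2k}=3)\ge e^{-2k}/2$. Hence $k\ge(t-2k)e^{-2k}/2$, which fails for large $t$. Thus $Y(e_1)=-\infty$.

*Without the assumption on $U$, a bounded $V^t-tU$ need not converge.* Put $d_n=2^{-n^2}$ for $n\ge1$. An action is a pair $(a,b)$ with both entries in the compact set $\{0,d_1,d_2,\dots\}$. The state lies in $\{o,+,-,\dagger\}\times\{0,1\}$.

The first coordinate moves from $o$ to $\dagger$ at rate $\frac32a^2$, and from $o$ to $\pm$ at rate $\frac12(1-\frac32a^2\pm a)$. It never moves again. The second coordinate moves from $0$ to $1$ at rate $b^2$, and it is the terminal reward. The reward rate is $-b^2$ everywhere, with an additional $\pm2b$ at $\pm$ and an additional $-1$ at $\dagger$.

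Under any policy and prior, the law of the first coordinate at time $u$ is within $2e^{-u}$ of a limit that does not involve $b$. Replacing this law by its limit, and omitting the terminal reward, changes the total reward by a bounded amount. After these changes the maximal reward is proportional to $t$. Hence $W^t$ is bounded, uniformly on $\mathcal P$.

Start from $(o,0)$ and put
$$x_u=\int_0^ue^{-w}a_w\,dw,\qquad y_u=\int_0^ue^{-w}a_w^2\,dw,\qquad z=\int_0^tb_u^2\,du.$$
The total reward is
$$\int_0^t\big(2x_ub_u-b_u^2-\tfrac32y_u\big)\,du+1-e^{-z}.$$
Since $2x_ub_u-b_u^2\le x_u^2\le y_u$, this is at most $1-\frac12\int_0^ty_u\,du$. The action $(0,0)$ earns zero. So $0\le V^t\le1$ and $U=0$ at this prior.

For $t=d_n^{-2}$, the constant action $(d_n,d_n)$ earns at least $\frac12-e^{-1}-d_n^2/2$. This exceeds $0.1$ for large $n$.

Now take $t=(d_nd_{n+1})^{-1}$ and any policy with nonnegative reward. Then $\int_0^ty_u\,du\le2$, so $y_t\le4/t+e^{-t/2}\le6/t$. Every admissible $a$ satisfies $a\le d_{n+1}+a^2/d_n$, and therefore $x_t\le7d_{n+1}$. By the Cauchy–Schwarz inequality, the reward is at most
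$$\sup_{z\ge0}\Big\{14\sqrt{z\,d_{n+1}/d_n}-z+1-e^{-z}\Big\},$$
which tends to zero as $n\to\infty$. Thus $V^t-tU$ does not converge. By Theorem 1(iii), its oscillation becomes arbitrarily slow.

Two questions remain open. We do not know whether the second phenomenon can occur with finitely many actions. Nor do we know whether $\dot V^t\to U$ for every finite-state chain; outside cases (iii) and (iv) of Theorem 1, we have proved only the one-sided bound and the convergence in mean of part (ii).
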